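# Worst-Case Convergence Time of Open Multi-agent Systems over Undirected Signed Graphs with Last-In-First-Out Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly the signed Laplacian protocol can converge when only the most recently added agent may leave. At most $N$ single integrators interact over an undirected, unit-weight, initially connected signed graph. The graph undergoes one change at a time, with dwell time $\tau\ge1$, and edges disappear only with a departing agent. Each newcomer starts within $\delta$ of a signed average of its neighbors. The graph is either structurally balanced with fixed camps or always unbalanced. Let $\Gamma$ be the best constant that bounds both the convergence time and the ratio of the ultimate error to $\delta$. For $\tau$ up to order $N/\ln N$, we prove that $\ln\Gamma$ has order $\min\{N^{3/4}/\sqrt\tau,\,N/\tau\}$, up to a factor $\ln^5N$. Thus $\Gamma=\exp(N^{3/4+o(1)})$ at any fixed dwell time. Moreover, $\Gamma$ is polynomial in $N$ exactly when $\tau=\Omega(N/\ln N)$.

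## I. Introduction

In an open multi-agent system (OMAS), agents run a coordination protocol while the population changes. Gossiping under random arrivals and departures is analyzed in [1], and stability notions for states of varying dimension are developed in [2]. Lower bounds on the mean-square error of averaging algorithms appear in [3]. In [4], an OMAS is treated as a switched system, and practical stability follows from an average dwell-time condition.

Antagonistic interactions are commonly described by signed graphs [5]. Sekercioglu, Fontan and Dimarogonas carried the approach of [4] over to undirected signed graphs [6], and later to signed digraphs [7]. Repelling interactions and state-dependent impulses are treated in [8]. These works give sufficient conditions for stability.

Two features of [6] motivate this paper. First, for two consecutive path graphs on about $N$ nodes, its condition requires a dwell time of order $N^2\ln N$. The resulting ultimate bound is expressed through the jumps of the edge errors, which themselves depend on the trajectory. Second, [6, Remark 1] lets only the most recently added agents leave. This rule is also mentioned in [7]. It serves to preserve connectivity and has no quantitative role in either paper.

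We ask how far the dwell time can be reduced under this rule, and at what cost. The model is that of the abstract, made precise in Assumptions 1–3. The cost is the best constant $\Gamma$ in the practical stability estimate (3). For large $N$, and with absolute constants $c,C>0$, we obtain the following.

| Dwell time | $\ln\Gamma$ |
|---|---|
| $1\le\tau\le\sqrt N$ | between $cN^{3/4}\tau^{-1/2}$ and $CN^{3/4}\tau^{-1/2}\ln^5N$ |
| $\sqrt N\le\tau\le N/(C\ln N)$ | $\Theta(N/\tau)$ |
| $\tau\ge N/(C\ln N)$ | $O(\ln N)$ |

The lower bounds come from a periodic signal in which some newcomers have of order $\max\{\sqrt N,\tau\}$ neighbors. The exponent $3/4$ is due to the departure rule: without the rule, the exponent is $1$ (Remark 3).

In closed connected networks, switching with symmetric weights leaves the convergence time polynomial [9], [10]. Exponential lower bounds are known for the equal-neighbor protocol and for simple random walks on changing graphs [11], [12], where changing degrees make the weights asymmetric. In our example the weights are symmetric and the initial graph is never altered. To our knowledge, the effect of the order of departures has not been quantified before.

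The example borrows the principle of a countercurrent heat exchanger. The upper bound works with the logarithm of a positive solution, a classical idea of Nash and Moser [13], [14]. Its main new step shows that this logarithm can drop substantially only near values at which a switch takes place.

*Notation:* $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. The indicator vector of $P$ is $\mathbf 1_P$, and $z_+=\max\{z,0\}$. Vector and matrix inequalities are entrywise. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## II. Preliminaries on Signed Graphs and Laplacian Flows

A signed graph has symmetric weights $a_{ij}\in\{0,\pm1\}$ and no loops. It is *structurally balanced* (SB) if there are signs $\sigma_i\in\{\pm1\}$ with $a_{ij}=\sigma_i\sigma_j$ on every edge. These signs define the two camps. Otherwise the graph is *structurally unbalanced* (SUB), and some cycle has an odd number of negative edges. The vector $e$ collects the edge errors $x_i-a_{ij}x_j$.

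We write $L$ for the ordinary Laplacian of the underlying *unsigned* graph. A *supersolution* satisfies $\dot y\ge-Ly$ almost everywhere. We use the comparison principle for linear systems with nonnegative off-diagonal coefficients, and three other standard facts.

- **(F1)** The matrix $\exp(-tL)$ is symmetric and doubly stochastic. Hence the flow $\dot y=-Ly$ does not increase $\sum_i\phi(y_i)$ for convex $\phi$.
- **(F2)** If $i$ and $j$ are joined by a path of length at most $m$, then $(z_i-z_j)^2\le m\,z^\top Lz$. In particular, a connected graph on at most $N$ nodes has spectral gap at least $N^{-2}$.
- **(F3)** Consider the random walk that runs backward in time and crosses each incident edge at rate one. A supersolution evaluated along this walk is a supermartingale.

## III. Model and Problem Formulation

As in [6], with the gain normalized to one, the agents present at time $t$ obey
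$$\dot x_i=-\sum_j|a_{ij}(t)|\,\big(x_i-a_{ij}(t)x_j\big).\tag{1}$$
The graph is right-continuous in time, and the state of an agent is continuous during its stay.

**Assumption 1.** The initial graph is connected, and there are never more than $N$ agents. The switching instants satisfy $t_{l+1}-t_l\ge\tau\ge1$. At each of them, exactly one of the following happens:

- an edge is added;
- some edges change sign;
- a new agent joins, with at least one edge;
- the most recently added agent still present leaves, with its edges.

The initial agents never leave.

Every added agent keeps an edge to an older agent, so the graph is always connected. The state of a newcomer is not specified in [6]. We tie it to its neighbors.

**Assumption 2.** An agent $i$ joining at $t_l$ starts at $\sum_jw_{lj}a_{ij}x_j(t_l)+\omega_l$. Here the $w_{lj}$ are convex weights on its neighbors, and $|\omega_l|\le\delta$.

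**Assumption 3.** One of the following holds.

- *SB case:* each agent has a fixed sign $\sigma_i$, and $a_{ij}(t)=\sigma_i\sigma_j$ on all edges at all times.
- *SUB case:* the graph is SUB at all times.

In the SB case, let $V=\max_i\sigma_ix_i-\min_i\sigma_ix_i$. In the SUB case, let $V=\max_i|x_i|$. These measure the distance to bipartite and to trivial consensus, respectively. Summing edge errors along a path, or along a path and a negative cycle, gives the first inequality in
$$V/N\le|e|\le2NV.\tag{2}$$
The second is immediate. Bounds on $V$ and on $|e|$ are therefore equivalent up to polynomial factors.

**Definition 1.** $\Gamma(N,\tau)$ is the infimum of the numbers $\Gamma$ such that every trajectory satisfying Assumptions 1–3 obeys
$$V(t)\le2\exp(-t/\Gamma)\,V(0)+\Gamma\delta,\qquad t\ge0.\tag{3}$$

**Remark 1.** Some restriction such as Assumption 3 is necessary. At a nonzero bipartite consensus, a single sign change creates an error even when $e(0)=0$ and $\delta=0$.

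## IV. A Harnack Inequality for Persistent Subgraphs

This section bounds from below the influence that two nodes of a lasting connected subgraph have on each other. Throughout the section, $N$ exceeds a sufficiently large absolute constant and $1\le\tau\le\sqrt N$.

A *schedule* is a switching unsigned graph with at most $N$ nodes and dwell time $\tau$, of the following kind. Each switch $l$ has a center $c_l$. It either adds edges at $c_l$, possibly together with $c_l$, or removes edges at $c_l$, possibly together with $c_l$. The switch *touches* the endpoints of these edges. Assumption 1 yields a schedule, and the time reversal of a schedule is a schedule.

A node or edge *persists* on $[s,t]$ if it is present throughout $(s,t)$. Let $U(t,s)$ be the transition matrix of $\dot y=-L(t)y$ when every newcomer starts at zero. By (F1), the reversed schedule has transition matrix $U(t,s)^\top$.

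Set
$$D_0=N^{3/4}\tau^{-1/2},\quad Q=N^8,\quad\epsilon=N^{-7},\quad W=\lceil10\log_2N\rceil,\quad J=\lceil W^2D_0\rceil,$$
$$K=\frac{8WN}{J},\quad E=14W\sqrt N,\quad n=5WJ,\quad\gamma=\frac{J}{320WK},\quad T_*=\Big\lceil\frac{100n}{\gamma}\Big\rceil.$$
We have $\sqrt N\le D_0\le N^{3/4}$ and $\gamma\ge W^2\sqrt N/(2560\tau)$. Hence, for large $N$,
$$K\ge1,\quad \frac{80K^2}{\tau}+1+2E\le\frac J4,\quad 4E\le n,\quad\frac{4E}{\tau}\le\gamma,\quad40K\le\frac n\gamma,\quad T_*\le N.\tag{4}$$

In Lemmas 1–4, $y$ is a positive solution of $\dot y=-L(t)y$ whose newcomers take arbitrary positive values. The *level* of node $i$ is $h_i=\log_Qy_i$.

We have $\dot y_i\ge-Ny_i$. Consequently, an edge $\{i,j\}$ that persists on $[t,t+\epsilon]$ gives $y_j(t+\epsilon)\ge\epsilon\exp(-N\epsilon)y_i(t)$, so
$$h_j(t+\epsilon)\ge h_i(t)-1.\tag{5}$$

The *level of switch* $l$ is $\beta_l=h_{c_l}(t_l+\epsilon)$ for an addition and $\beta_l=h_{c_l}(t_l-\epsilon)$ for a removal. The switch is *inside* $[s,t]$ if $s+2\epsilon\le t_l\le t-2\epsilon$. By (5), for every touched node $j$ there are times $t',t''$ within $2\epsilon$ of $t_l$ such that
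$$h_j(t')\le\beta_l+1,\qquad h_j(t'')\ge\beta_l-1.\tag{6}$$

The first lemma compares the evolution forward from $s$ with the evolution backward from $t$.

**Lemma 1.** *Let $i$ persist on $[s,t]$, where $0<t-s\le N^3$. Put $\rho=(t-s)/2$ and $\mu=s+\rho$. At least one of the following holds.*

*(A) There are an interval $[s',t']\subseteq[s,t]$, a node $j$ persisting on it, and a switch inside it that touches $j$, such that $h_j(s')\ge h_i(s)-1$ and $h_j(t')\le h_i(t)+1$.*

*(B) We have $h_i(t)>h_i(s)-1$. Moreover, the probability vector $q=\exp(-\rho L(\mu))\mathbf 1_{\{i\}}$ gives mass at least $1-N^{-2}$ to the set $\{j:h_i(s)-1\le h_j(\mu)\le h_i(t)+1\}$.*

*Proof.* For $0\le r<\rho$, let $H_r$ consist of the nodes and edges persisting on $[s+r,t-r]$. Call a node of $H_r$ *disturbed* if a switch in $(s+r,t-r)$ touches it. Let $A_r$ be minus the Laplacian of $H_r$, with $N$ subtracted from the diagonal entries of the disturbed nodes. On the nodes of $H_r$ we have $A_r\le-L(t')$ for all $t'\in(s+r,t-r)$.

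Solve $\dot p=A_rp$ from $p(0)=\mathbf 1_{\{i\}}$, where nodes enter $H_r$ with value zero. Then
$$y(s+r)\ge y_i(s)p(r),\qquad\exp(-rL(\mu))\mathbf 1_{\{i\}}\ge p(r),\qquad y_i(t)\ge p(r)^\top y(t-r).\tag{7}$$
The first two inequalities follow by comparison. The third holds because its right-hand side is nonincreasing in $r$.

Suppose that (A) fails. The mass of $p$ decreases at $N$ times the mass on disturbed nodes. Consider the values of $r$ for which $s+r$ or $t-r$ is within $2\epsilon$ of a switch. They have measure at most $8\epsilon N^3$, so they account for a loss of at most $8N^{-3}$.

For all other $r$, (7) and the failure of (A) force $p_j(r)<1/Q$ at every disturbed node. These values account for a loss of at most $N^5/Q=N^{-3}$.

Thus the nodes with $p_j(\rho)\ge1/Q$ carry mass at least $1-N^{-2}$, and (7) gives the claim about $q$. Some node has $p_j(\rho)\ge1/(2N)$, so (7) also gives $y_i(t)\ge y_i(s)/(4N^2)>y_i(s)/Q$. ∎

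A *fall at level* $b$ is an interval $[s,t]$ on which some node $i$ persists, with $h_i(s)\ge b$ and $h_i(t)\le b-1$. Since $\dot y_i\ge-Ny_i$, a fall lasts longer than $1/N$.

**Lemma 2.** *Inside every fall at level $b$ of length at most $N^3$, there is a switch with $|\beta_l-b|\le W$.*

*Proof.* A fall excludes (B). So (A) gives a node $j$ with $h_j(s')\ge b-1$ and $h_j(t')\le b$, touched by a switch $l$ inside $[s',t']$.

If $\beta_l\le b-4$, then by (6) node $j$ has two successive falls, at levels $b-1$ and $b-2$. If $\beta_l\ge b+4$, it has two successive falls at levels $b+2$ and $b+1$. In either case we find a fall contained in the original one, of at most half its length, at a level within $2$ of $b$.

If the lemma failed, this step could be performed $k=\lceil4\log_2N\rceil$ times, because $W\ge2k+2$. The last fall would last at most $1/N$, a contradiction. ∎

Call $b$ *quiet* on $[s,t]$ if no switch inside $[s,t]$ has $|\beta_l-b|\le W+10$. If $t-s\le N^3$, Lemma 2 then excludes falls within $[s,t]$ at all levels in $[b-10,b+10]$.

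**Lemma 3.** *Let $i$ and $v$ be joined by a path of length at most $m$ that persists on $[s,t]$, where $10mK\le t-s\le N^3$. Suppose that $b=h_i(s)$ is quiet and $h_v(s)\ge b+5$. Suppose also that at most $K$ nodes have $|h_j(\mu)-b|\le4$ at the midpoint $\mu$. Then $h_i(t)\ge b+3$.*

*Proof.* Assume $h_i(t)<b+3$. By (6), alternative (A) would produce a fall at level $b-1$ or $b+5$. Hence (B) holds.

The set in (B) has at most $K$ nodes. It does not contain $v$, since $v$ has no fall at level $b+5$. The spectral theorem gives $q_i\ge|q|^2$ and $q^\top L(\mu)q\le q_i/(2\rho)$. By Cauchy–Schwarz, $|q|^2\ge\max\{1/N,1/(2K)\}$. Therefore $q_v\le N^{-2}\le q_i/2$, and (F2) gives
$$q_i^2/4\le mq_i/(2\rho).$$
So $\rho\le4mK$, which contradicts $\rho\ge5mK$. ∎

We now balance rises against falls. One switch can make many nodes fall, but only if these nodes have nearly the same level. We therefore use a potential that ignores crowded levels.

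**Lemma 4.** *Let a connected graph with node set $P$ persist on $[0,T]$, where $T\le N^3$. Let $\bar h$ be the mean level over $P$.*

*(i) We have $\bar h(T)\ge\bar h(0)-n-\gamma T/(2|P|)$.*

*(ii) If $T=9n|P|/\gamma$, $h\le0$ throughout, and $\bar h(0)\ge-3n$, then $\min_{i\in P}h_i(t)\ge-5n$ for some $t\le T$.*

*Proof. Step 1: the potential.* Let $\nu(t)\le t/\tau+1$ count the switches in $(0,t]$. For integers $b$, define
$$F_t(b)=\sum_j\big(1-y_j(t)Q^{-b}\big)_+,$$
$$\psi_t(b)=\frac{E\nu(t)}{N}+\max_{b'\le b}\Big[b'-\frac2{\sqrt N}\sum_{|k|\le3W}F_t(b'+k)\Big],$$
where $j$ ranges over all nodes present. The function $F_t$ is nondecreasing in $b$ and takes values in $[0,N]$. By (F1), it increases in time only at arrivals, and then by at most one. This gives three properties.

- **(P1)** $\psi_t(b)$ is nondecreasing in $t$.
- **(P2)** The increments $\psi_t(b)-\psi_t(b-1)$ lie in $[0,1]$, and $b-E\le\psi_t(b)-E\nu(t)/N\le b$. In particular, at most $2E$ increments are smaller than $1/2$.
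- **(P3)** If at least $\sqrt N$ nodes have $|h_j(t)-b|\le2W+1$, then $\psi_t(b)=\psi_t(b-1)$.

For (P3), note that each such node contributes at least $1/2$ to $F_t(b+3W)-F_t(b-3W-1)$.

*Step 2: losses.* Give each $i\in P$ an integer label $\lambda_i$. It starts at $\lfloor h_i(0)\rfloor$ and steps to $\lambda_i\pm1$ when $h_i$ reaches that value.

Consider a downward step from $b$. The interval since the preceding step, or since time $0$, is a fall at level $b$ on which $|h_i-b|\le1$. Choose a switch inside it by Lemma 2, and move the step back to that switch. After all these moves,
$$h_i-2<\lambda_i<h_i+1.\tag{8}$$

Put $z_i(t)=\psi_t(\lambda_i(t))$. By (P1), $z_i$ can decrease only at a downward step. The steps moved to switch $l$ belong to distinct nodes, whose levels at $t_l$ are within $W+1$ of $\beta_l$. If there are at least $\sqrt N$ such steps, (P3) shows that they all cost nothing. Hence the total decrease of the $z_i$ is at most $\sqrt N$ per switch.

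Suppose that $\sum_{i\in P}(z_i(t)-z_i(0))\ge G-\sqrt N\,\nu(t)$ for some number $G$. Then (P2), (8) and (4) imply
$$\bar h(t)\ge\bar h(0)-4E+\frac{G-2Et/\tau}{|P|}\ge\bar h(0)-n+\frac{G-\gamma t/2}{|P|}.\tag{9}$$
We can always take $G=0$, which proves (i).

*Step 3: gains.* Suppose that the levels in $P$ span at least $n$ at a time $s\le T-40K|P|$. We find a window starting at $s$ in which some of the $z_i$ together gain at least $\gamma$ times its length.

The candidate windows are $[s,s+40mK]$, where $m\le\min\{2K,|P|\}$ is a power of two. There are fewer than $W$ of them. Choose $J$ disjoint blocks $[b,b+4W)$, with $b\in\mathbb Z$, strictly between the extreme levels of $P$ at time $s$. Discard a block if it contains any of the following:

- the levels of more than $K$ nodes, at time $s$ or at the midpoint of some candidate window;
- the level of a switch inside the longest candidate window;
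- an integer at which the increment of $\psi_s$ is below $1/2$.

These rules discard at most $J/8$, $80K^2/\tau+1$ and $2E$ blocks, respectively. By (4), at least $J/2$ blocks remain.

Fix a remaining block. Put $b_0=b+W+20$ and $k_0=\lceil\log_2N\rceil+2$. All levels in $[b_0,b_0+5k_0]$ are quiet on every candidate window.

At time $s$, follow a simple path of the persistent graph from a highest node to a lowest node. Stop at the first node $w$ of level below $b_0$. For $1\le k\le k_0$, let $g_k$ be the distance along the path from $w$ back to the last node of level at least $b_0+5k$. Since $1\le g_1\le\dots\le g_{k_0}\le|P|$, some $k$ has $g_{k+1}\le2g_k$.

The $g_k-1$ nodes immediately preceding $w$ have levels in $[b_0,b_0+5k)$. In particular, $g_k\le K+1$. Choose the power of two $m$ with $m\le g_k<2m$, and consider the corresponding window.

- Each of these $g_k-1$ nodes is within distance $4m$ of a node at least $5$ levels higher. By Lemma 3, it rises by at least $3$ over the window.
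- If $g_k=1$, then (5) gives $h_w(s+\epsilon)\ge b_0+4$. By quietness, $h_w$ stays above $b_0+3$ for the rest of the window.

By (8), at least $m/2$ labels therefore make a net upward crossing of a unit step in this block.

At least $J/(2W)$ blocks select the same $m$. By (P1), each crossing contributes at least $1/2$ to the net increase of the corresponding $z_i$. Contributions from different blocks add, even if they concern the same node. The total gain is at least $Jm/(8W)=\gamma\cdot40mK$. The other nodes lose no more than was counted in Step 2.

*Step 4: conclusion.* Starting from time $0$, concatenate such windows for as long as the levels in $P$ span at least $n$. At each endpoint $t$, (9) holds with $G=\gamma t$, so
$$0\ge\bar h(t)\ge-4n+\gamma t/(2|P|).$$
Hence $t\le8n|P|/\gamma$, and by (4) there is room for another window. The process must therefore stop at a time when the span is below $n$ and $\bar h\ge-4n$. This proves (ii). ∎

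**Theorem 1.** *Let $N$ be sufficiently large and $1\le\tau\le\sqrt N$. In any schedule, suppose that a connected graph with node set $P$ persists on $[s,t]$, where $0.6\,T_*|P|\le t-s\le4T_*|P|$. Then*
$$U(t,s)_{vu}\ge Q^{-13nW}\ge\exp\big(-CN^{3/4}\tau^{-1/2}\ln^5N\big)\qquad\text{for all }u,v\in P.$$

*Proof.* Choose connected sets $\{u\}=P_0\subset P_1\subset\dots\subset P_r=P$ whose sizes double, except possibly at the last step, where they at most double. Then $r\le W$ and $\sum_k|P_k|\le3|P|$.

Put $\xi=Q^{-6n}$. Given a starting time $s'$, apply Lemma 4(ii) on $P_k$ to
$$y=\xi\mathbf 1+(1-\xi)U(\cdot,s')\mathbf 1_{P_{k-1}}.$$
Its initial mean level is at least $-3n$. Hence, at some time within $9n|P_k|/\gamma$ of $s'$, we have $U(\cdot,s')\mathbf 1_{P_{k-1}}\ge Q^{-5n}-\xi\ge\xi$ on $P_k$.

Chaining these steps gives $s_1\le s+0.27\,T_*|P|$ such that $U(s_1,s)_{ju}\ge\xi^W$ for all $j\in P$. The same argument for the reversed schedule gives $t_1\ge t-0.27\,T_*|P|$ such that $U(t,t_1)_{vj}\ge\xi^W$ for all $j\in P$. Note that $s_1\le t_1$.

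Finally, apply Lemma 4(i) to $\xi'\mathbf 1+(1-\xi')U(\cdot,s_1)\mathbf 1_P$ and let $\xi'\to0$. Since $\gamma T_*\le101n$, we obtain $\mathbf 1_P^\top U(t_1,s_1)\mathbf 1_P\ge Q^{-203n}$. The product of the three bounds is at least $Q^{-13nW}$. ∎

## V. Bipartite Consensus on OMAS: Matching Bounds

### A. The upper bound

**Theorem 2.** *Under Assumptions 1–3, for all $N\ge2$ and $\tau\ge1$,*
$$\ln\Gamma(N,\tau)\le C\ln N+C\min\big\{N^{3/4}\tau^{-1/2}\ln^5N,\ N/\tau\big\}.$$

*Proof.* First let $\delta=0$, so that $V$ is nonincreasing. Fix $t_0$ and normalize $V(t_0)=1$.

*Step 1: reduction to the unsigned graph.* In the SB case, put $y_i=\max_j\sigma_jx_j(t_0)-\sigma_ix_i$. In the SUB case, put $y_i=1-|x_i|$. In both cases, for $t\ge t_0$, $y$ is a supersolution with $0\le y\le1$ and $V\le1-\min_iy_i$.

We claim that
$$\max_iy_i(t)\ge\frac1{11N}\tag{10}$$
whenever $V(t)\ge1/2$, $t\ge t_0+1/(4N)$, and there is no switch in $(t-1/(4N),t]$.

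In the SB case this holds because $\max_iy_i\ge V$. In the SUB case, some edge has $a_{ij}x_ix_j\le0$ at time $t-1/(4N)$. Replacing $x$ by $-x$ if needed, assume $x_i\ge0\ge a_{ij}x_j$ at that time. All speeds are at most $2N$, so $x_i\ge-1/2$ and $a_{ij}x_j\le1/2$ up to time $t$. Thus $z=1-x_i$ satisfies $\dot z\ge1/2-Nz$, which gives (10).

*Step 2: the bound $N/\tau$.* Put $B=16N/\tau+2\ln(22N)$ and $\mathcal H=\sum_i\ln(y_i+\exp(-B))$. Between switches, $\mathcal H$ is nondecreasing. A switch changes it by at most $B$.

Suppose that $V\ge1/2$ and $\min_iy_i\le\exp(-B)$ throughout $[t_0,t_0+T]$, where $T\ge1$. By (10), the terms of $\mathcal H$ span at least $B/2$ during at least half of this interval. At those times, (F2) and the inequality $(a-b)^2/(ab)\ge(\ln a-\ln b)^2$ give $\dot{\mathcal H}\ge B^2/(4N)$. Hence
$$N(B+1)\ge\frac{TB^2}{8N}-B\Big(\frac T\tau+1\Big)\ge\frac{TB^2}{16N}-B.$$
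So $T\le CN^2$. Within time $CN^2$, therefore, $V$ contracts by the factor $1-\exp(-B)$.

*Step 3: use of the departure rule.* Step 2 suffices when $N$ is bounded or $\tau>\sqrt N$. Assume otherwise, and let $N_t$ be the number of agents at time $t$.

Call an interval $[a,b]$ with integer endpoints an *excursion* if $N_a=N_b=\min_{t\in[a,b]}N_t$. By Assumption 1, the same set $P$ of agents is present at $a$ and at $b$. Moreover, the unsigned graph at time $a$ persists on $[a,b]$.

Take $2N+1$ consecutive windows of length $T_*N$, starting at $\lceil t_0\rceil+1$. Let $m_k$ be the minimum of $N_t$ on the $k$th window. Some $k$ satisfies $m_{k-1}\le m_k\ge m_{k+1}$. Otherwise the sequence would consist of a strictly decreasing part followed by a strictly increasing part, and would have at most $2N$ terms. Since $N_t$ changes by at most one per unit time, the $k$th window extends to an excursion within its two neighboring windows.

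Within this excursion, choose a shortest excursion $[a,b]$ with $b-a\ge T_*N_a$. If $N_t=N_a$ at an interior integer, minimality gives $b-a<2T_*N_a$. Otherwise $[a+1,b-1]$ is an excursion, and minimality gives $b-a<T_*(N_a+1)+2$. In both cases,
$$T_*|P|\le b-a\le3T_*|P|.$$

Suppose $V(b)\ge1/2$. Then (10) holds at some $s\in[a,a+1/(4N)]$ in the mode active at $a$. By comparison, $y(b)\ge U(b,s)y(s)$ on $P$. Theorem 1 now gives $\min_iy_i(b)\ge Q^{-13nW}/(11N)$, since all agents present at $b$ belong to $P$.

*Step 4: conclusion.* Over every interval of length $CN^4$, $V$ contracts by the factor $1-\varkappa$, where
$$\varkappa=\max\{\exp(-B),\,Q^{-13nW}/(11N)\},$$
and the second term is omitted when Step 3 does not apply.

For $\delta>0$, fix the weights $w_{lj}$ used along the trajectory. The system is then linear and $V$ is a seminorm. Each $\omega_l$ launches a solution of the $\delta=0$ system with $V(t_l)\le\delta$. Summing the resulting geometric series proves (3) with $\Gamma=CN^4/\varkappa$. ∎

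### B. A slowly converging network

Put
$$D=\min\{N^{3/4}\tau^{-1/2},\,N/\tau\}.$$
In the rest of this section, $N\ge C$ and $1\le\tau\le N/(C\ln N)$, and the parameters of Section IV are no longer used. Set
$$M=\lceil C_1\max\{\sqrt N,\tau\}\rceil,\quad d=\lceil14\sqrt{M\tau}\rceil,\quad J=\lfloor N/(9M)\rfloor,\quad R=2JM.$$
We choose the absolute constant $C_1$ large, and then $C$ large. This ensures
$$d\le M/100,\qquad100\le J\le M,\qquad Jd\ge8M.\tag{11}$$
Let $\mathcal T_j=\{2jM,\dots,2jM+M\}$ for $j\in\mathbb Z$, and let $\mathcal T=\bigcup_j\mathcal T_j$.

The initial graph is the path on $-R,\dots,R$. All edges, including later ones, are positive. For the SUB case, add the single negative edge $\{-1,1\}$ to the initial graph. Every newcomer copies the state of one neighbor.

One period consists of the following phases. Within each phase or round, switches occur at times $\tau,2\tau,\dots$ after its start.

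1. Grow a path of $2R$ new agents from node $R$, one agent at a time. We call it the *belt*. Number its nodes from $2R$, which is adjacent to $R$, down to $1$.
2. Perform rounds $k=0,\dots,J-1$, each of length $4M\tau$. In round $k$, call the sets $kd+\mathcal T_j$ of the initial path *terraces*. Serve, one after another, the terraces contained in $[2M,R-2M]$. To serve $kd+\mathcal T_j$, add a *hub* adjacent to all its nodes and to the belt nodes in $\mathcal T_{j+k}$, and remove the hub at the next switch.
3. Remove the belt, newest agent first.
4. Repeat phases 1–3 on the left half of the path.

At most $J$ terraces are served in a round, all during its first half. The belt intervals used lie in $[2M,2R-2M]$. There are at most $4R+2\le N$ agents, and the period is $\Pi=24JM\tau\le N^2$. Assumptions 1–3 hold.

Each belt interval meets the terraces in order, from the end of the path toward its center. It thereby carries disagreement back toward the center, against diffusion.

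**Lemma 5.** *Let $kd+\mathcal T_j$ be served in round $k$. Start the walk of (F3) at the end of the round, at a node of the initial path within distance $2d$ of this terrace. Stop it if it reaches node $1$ of that path, or occupies a hub at the hub's arrival time. With probability at least an absolute constant $c_2>0$, independent of $C_1$, the walk is not stopped and lies in the belt interval $\mathcal T_{j+k}$ at the start of the round.*

*Proof.* A free walk on $\mathbb Z$ has variance $2u$ at time $u$. By Kolmogorov's inequality, it moves a distance $M/2$ during a round with probability at most $32/C_1$. A walk that starts within $2d$ of one of our intervals and moves less than $M/2$ meets no other interval and no end of the path or belt. We follow the walk through three stages.

*From the end of the round back to the hub's departure.* The elapsed time lies in $[2M\tau,4M\tau]$, so $2d$ is at most $15$ standard deviations. Apply the central limit theorem and the preceding bound. With probability at least an absolute $c_1>0$, the walk moves at least $2d$ toward the middle of the terrace and never moves $M/2$. It then ends in the terrace.

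*During the hub's stay.* With probability at least $1/8$, within one time unit the walk makes its first jump to the hub and leaves it again. It is then uniform on the hub's $2M+2$ neighbors. On the graph induced by the hub and its neighbors, no node subsequently has probability above $1/(2M+2)$.

Hence the probability of using one of the four exit edges, or of ending at the hub, is at most $(4\tau+1)/(2M+2)\le1/3$. By the symmetry between the two intervals, the walk ends in the belt interval with conditional probability at least $1/3$.

*From the hub's arrival back to the start of the round.* By symmetry of the free walk, it ends in the same belt interval with probability at least $1/2-32/C_1\ge1/3$.

Thus $c_2=c_1/72$ works. ∎

Set $\alpha=c_2/(10d)$ and $\eta=\exp(-\alpha JM/4)$. For large $C_1$ we have $\alpha M\ge1$. Moreover, $\alpha JM$ has order $N/\sqrt{M\tau}$, so
$$\eta\le\exp(-cD).\tag{12}$$

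**Lemma 6.** *Let $y$ be defined on the nodes $1,\dots,R$ of the initial path and on the right-hand belts and hubs. Suppose that $\dot y=-Ly$ at all these nodes except node $1$ of the initial path, and that newcomers copy a neighbor. If $y(0)=0$ and $y\le2$ on $[0,T]$, then*
$$y_R(t)\le3\eta(1+t),\qquad t\le T.$$
*The same holds on the left half.*

*Proof. Step 1: a barrier.* Define $S$ by $S(0)=0$ and
$$S(p+1)-S(p)=\min\{1,\operatorname{dist}(p,\mathcal T)/d\}.$$
Put $H=M-d$ and $\theta=H/(2M)\le1/2$. Then $S(p+2M)=S(p)+H$, $S=jH$ on $\mathcal T_j$, and $|S(p)-\theta p|\le M$.

The second differences of $S$ are at most $1/d$ in modulus. Hence the second difference of $\exp(-\alpha S)$ is at most $\kappa\exp(-\alpha S)$, where
$$\kappa=2\alpha/d\ge\alpha/d+2\alpha^2.$$
Our choice of $d$ gives $\kappa\Pi\le\alpha Jd/4$.

Let $u$ be the time elapsed in the current period, and let $k$ be the number of right-hand rounds completed in it. Define
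$$A=\exp\big(\alpha(JH/2-kd)+\kappa u\big).$$
On the initial path and on the belt, respectively, put
$$Y_p=A\exp(-\alpha S(p-kd)),\qquad Y'_q=A\exp(-\alpha S(q-2kM)).$$
All neighbors of a hub have the same barrier value, which we also assign to the hub.

We have $|\alpha^{-1}\ln Y_p-(JH/2-\theta p)|\le Jd+M$. Also, $S(q-2kM)\ge JH-1$ for $q\ge2R-1$. With (11), these give
$$Y_p\ge2\ \ (p\le4M),\qquad Y_p\le\eta\ \ (p\ge R-4M),\qquad Y'_q\le\eta\ \ (q\ge2R-1).\tag{13}$$

Let $f$ start at zero and grow at rate $2\eta$. Let it also jump by $\eta$ at the first arrival of each belt and at the end of each round. Then $f(t)\le3\eta t$.

Between updates, the barrier plus $f$ is a supersolution except at node $1$ of the initial path, where it dominates $y$ by (13). Indeed:

- hub edges contribute nothing;
- the barrier increases toward the tip of the belt, so the tip satisfies the inequality;
- the term $\dot f=2\eta$ covers node $R$ and belt node $2R$, by (13).

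When no hub is present, the same holds with $Y'/2$ in place of $Y'$.

*Step 2: the induction.* We show that $y\le Y+f$ on the initial path at all times, and that $y\le Y'/2+f$ on the belt at the start of every round.

During phase 1, both bounds follow by comparison. The jump of $f$ covers the first newcomer. Each later newcomer copies a node whose barrier value is no larger than its own.

During a round, let $Z$ be the full barrier plus $f$, minus $y$. It is nonnegative, it is a supersolution away from node $1$, and initially $Z\ge Y'/2$ on the belt. Let $p$ be within $2d$ of a served terrace. By (F3) and Lemma 5, at the end of the round,
$$Z_p\ge\tfrac12c_2\exp(-2\alpha d-4\kappa M\tau)\,Y_p\ge\tfrac1{10}c_2Y_p=\alpha d\,Y_p.$$
Hence $y_p\le\exp(-\alpha d)Y_p+f$.

Now increase $k$ by one. This multiplies $Y_p$ by
$$\exp\big(-\alpha d+\alpha[S(p-kd)-S(p-kd-d)]\big).$$
The factor is always at least $\exp(-\alpha d)$. It equals one when $p$ is farther than $2d$ from every terrace. So the bound on the path is preserved, except possibly near terraces that were not served. There we have $p\le4M$ or $p\ge R-4M$, and (13) together with the jump of $f$ preserves it.

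The same update multiplies $Y'$ by $\exp(\alpha(H-d))\ge2$. This restores the bound on the belt.

*Step 3: the end of a period.* Comparison continues through phases 3 and 4. At the end of the period, by (11),
$$\alpha^{-1}\ln Y_p\le\frac{JH}2-\frac34Jd-S(p-Jd)\le\frac{JH}2-S(p)-\frac{Jd}4+2M\le\frac{JH}2-S(p).$$
The barrier may therefore be reset to $k=u=0$, which completes the induction. Finally, $y_R\le\eta+f$ by (13).

For the left half, start the same argument at $k=J$ and $u=\Pi/2$. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $N\ge C$ and $1\le\tau\le N/(C\ln N)$, with the periodic signals above.*

*(i) In both the SB and the SUB case, with $\delta=0$, some trajectory has $V(t)\ge V(0)/2>0$ for all $t\le\exp(cD)$.*

*(ii) In the SB case, with $x(0)=0$, some choice of $\omega_l\in\{0,\delta\}$ gives $\limsup_{t\to\infty}V(t)\ge\exp(cD)\,\delta$.*

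*In particular, $\ln\Gamma(N,\tau)\ge cD$.*

*Proof.* (i) Take $x_p(0)=\operatorname{sign}(p)$. Then $|x_i|\le1$ at all times. Apply Lemma 6 to $1-x$ on the right and to $1+x$ on the left. We get $x_R\ge1/2$ and $x_{-R}\le-1/2$ as long as $3\eta(1+t)\le1/2$. Now use (12).

(ii) By scaling, let $\delta=1$. Let $x^+$ be the solution from zero with $\omega_l=1$ at right-hand arrivals and $\omega_l=0$ at left-hand arrivals. Define $x^-$ by exchanging the sides. Then $0\le x^\pm(t)\le t$. For $T\ge1$, Lemma 6 applied to $2x^\pm/T$ gives
$$x^-_R(T)\le3\eta T^2,\qquad x^+_{-R}(T)\le3\eta T^2.\tag{14}$$

The sum $w=x^++x^-$ has $\omega_l=1$ at every arrival. Fix $s$ and put $v=1+\min_iw_i(s)-w$. Then $v(s)\le\mathbf 1$, and later newcomers have $v\le0$. Hence $v(t)\le U(t,s)\mathbf 1$, where $U$ is again the transition matrix with newcomers set to zero.

The evolution $U$ never increases the Euclidean norm. Just after an arrival, the vector has a zero entry, so at least a fraction $1/N$ of its squared norm is orthogonal to $\mathbf 1$. By (F2), the next time unit multiplies its squared norm by at most $1-N^{-3}$.

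Every period contains an arrival, so $U(s+N^6,s)\mathbf 1\le\frac12\mathbf 1$. Thus $\min_iw_i$ grows by at least $1/2$ in every $N^6$ time units.

Take $T=\eta^{-1/2}$. By the choice of $C$, the ratio $D/\ln N$ is as large as needed. Then (12) and (14) give, after decreasing $c$,
$$x^+_R(T)-x^+_{-R}(T)\ge\frac{T}{4N^6}-6\ge\exp(cD)+1.$$
Now set $\omega_l=0$ until $V\le1$, which happens by Theorem 2. Repeat the input of $x^+$ from the start of a later period. By linearity, each repetition produces $V\ge\exp(cD)$. ∎

Theorems 2 and 3 together give the following.

**Corollary 1.** *Under Assumptions 1–3, $\Gamma(N,\tau)=\exp(N^{3/4+o(1)})$ for every fixed $\tau\ge1$. For a sequence $\tau_N\ge1$, $\Gamma(N,\tau_N)$ is bounded by a polynomial in $N$ if and only if $\tau_N=\Omega(N/\ln N)$.*

**Remark 2.** The example has finitely many modes and satisfies the connectivity assumption and the departure rule of [6]. It has transition-dependent average dwell time $\tau$ with chatter bound one. It does not contradict [6, Theorem 4], whose bound involves the jumps of the edge errors. These jumps do not vanish with $\delta$, because each hub links agents that disagree.

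**Remark 3.** Step 2 of the proof of Theorem 2 holds for any order of departures that keeps the graph connected. In that larger class, the exponent $N/\tau$ is attained. On each half of the initial path, once every $6\tau$ time units, append a copy of the end node, add the edge $\{1,3\}$, delete node $2$, and renumber.

To see this, take $\alpha=1/(12\tau)$ and let $u$ be the time since the last deletion. The barrier $2\exp(2\alpha^2u-\alpha(p-3))$ is at least $2$ for $p\le3$ and is a supersolution at the other interior nodes. Renumbering cancels its growth over a cycle, and the end node is handled by a term $f$ as in Lemma 6. Halving $V$ then takes time $\exp(\Omega(N/\tau))$. At fixed dwell time, the rule of [6] therefore lowers the power of $N$ in $\ln\Gamma$ from $1$ to $3/4$.

## VI. Conclusions

Under Assumptions 1–3, an OMAS with last-in-first-out departures is practically stable for every dwell time $\tau\ge1$. Polynomial guarantees survive down to dwell times of order $N/\ln N$, and no further. For $\tau\le\sqrt N$, the logarithm of the best stability constant has order $N^{3/4}/\sqrt\tau$, up to a factor $\ln^5N$. Removing this factor remains open, as does the exponent when newcomers have bounded degree. Directed graphs and arbitrary edge deletions are not covered by our analysis.
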